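# Quantized Distributed Nonconvex Optimization with the Optimal Linear Convergence Factor under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast agents joined by finite-rate links can minimize an average of smooth nonconvex costs on $\mathbb R^m$ that satisfies the Polyak–Łojasiewicz condition. Linear convergence is known to be possible with one bit per coordinate, but the known convergence factors tend to one as the condition number grows. We give a deterministic algorithm that converges linearly on every such problem, even with one bit per link and iteration. On almost every problem, in the sense of linear perturbations, its asymptotic factor is exactly $2^{-\tau/m}$, where $\tau$ is the fractional spanning-tree packing number of the network, and no algorithm does better. A second, randomized algorithm needs no Hessian at the solution and covers all semialgebraic global costs. It replaces $m$ by the rank of the problem at the solution, and the resulting factor is again optimal for each rank.

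## 1 Introduction

Distributed optimization algorithms exchange information over digital channels, so their speed is limited by the data rate. Dynamic encoders give exact linear convergence at finite rates for consensus [1], linear equations [2] and strongly convex optimization [3, 4]. Lower bounds of order $m\log(1/\epsilon)$ bits for accuracy $\epsilon$ appear in [5, 6].

For nonconvex costs, Xu, Yi, Sun, Shi, Johansson and Yang [7] proved an error bound $O(\mu^{2k})$ under the Polyak–Łojasiewicz (P–Ł) condition, down to one bit per coordinate. Other compressors are treated in [8, 9] and, most generally, in [10]. These guarantees deteriorate with the condition number $\kappa$. In particular, Theorems 1–4 of [7] require $\mu^2>1-1/(8\kappa)$, however large the data rate is.

For strongly convex costs on a single link, the factor in [11] is the larger of a data-rate term and the factor of the unquantized method. The quantized Newton method of [12] depends only logarithmically on $\kappa$, but it is local, assumes strong convexity and Lipschitz Hessians, and has a bit count quadratic in $m$. For general networks, [13] uses tree packings to obtain time complexities that are optimal up to logarithms within a restricted class of nonconvex stochastic methods. These works do not determine the best convergence factor under the P–Ł condition.

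**Table 1.** Linear convergence guarantees with quantized communication.

| References | Costs | Dependence of the factor on conditioning | Exact optimal factor |
|---|---|---|---|
| [3, 4] | strongly convex | polynomial | No |
| [12] | strongly convex, Lipschitz Hessian | logarithmic (locally) | No |
| [7, 8, 10] | nonconvex, P–Ł | polynomial | No |
| This paper | nonconvex, P–Ł, almost every problem | none (asymptotically) | Yes |

We make three contributions.

(i) Under the assumptions of [7], Algorithm 1 converges linearly at an explicit rate, even if a link carries only one bit per iteration for the whole vector (Theorem 1). If the local gradients are differentiable at the limit point, its asymptotic factor is at most $2^{-\tau/m}$ (Theorem 2). With one bit per coordinate, this is at most $1/2$ for every graph and every $\kappa$.

(ii) Algorithm 2 only needs one-sided directional derivatives of the global gradient at the limit point. It attains $2^{-\tau/r}$, where $r\le m$ is the dimension of their span (Theorem 3). This covers non-isolated minimizers and costs that have no quadratic approximation at the solution.

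(iii) Both factors are optimal among all algorithms (Theorem 4 and Corollary 1). For Algorithm 1 this holds on almost every problem, with no regularity beyond that assumed in [7].

Section 2 states the problem and Section 3 describes the coding scheme. Sections 4 and 5 present the two algorithms. Section 6 establishes optimality and gives examples, and Section 7 concludes. Proofs are collected in the appendices.

**Notation.** Logarithms have base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. $Q$ rounds each coordinate to a nearest integer, and $e_c$ is the $c$-th coordinate vector. Transmitted matrices are treated as vectors. Ties are broken by a fixed common rule.

## 2 Problem Formulation

There are $n\ge2$ agents on an undirected graph $\mathcal G$. Agent $i$ holds $f_i:\mathbb R^m\to\mathbb R$, and the agents wish to minimize $f=\frac1n\sum_if_i$. We use the four assumptions of [7].

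**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** $f$ attains its minimum $f^\star$ on a nonempty set $\mathbb X^\star$.

**Assumption 4.** For some $\nu>0$ and all $x$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^\star)$.

Decreasing $\nu$ if necessary, we take $\kappa=L/\nu\ge1$.

In each iteration, edge $e$ carries an integer number $b_e\ge1$ of bits in each direction. After iteration $k$, agent $i$ outputs $x_i(k)$. An *algorithm* is any measurable rule that forms an agent's messages and outputs from its own cost, the bits it has received, and possibly random seeds.

With $\bar x=\frac1n\sum_ix_i$, the error measure of [7] and its asymptotic factor are
$$\Upsilon(k)=\sum_i\|x_i(k)-\bar x(k)\|^2+n\big(f(\bar x(k))-f^\star\big),\qquad \mu_\infty=\limsup_{k\to\infty}\Upsilon(k)^{1/(2k)}.$$

For a partition $\mathcal P$ of the agents, let $b(\mathcal P)$ be the sum of $b_e$ over edges joining different parts. Define
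$$\tau=\min_{|\mathcal P|\ge2}\frac{b(\mathcal P)}{|\mathcal P|-1}.$$
Then $\tau\ge b_{\min}:=\min_eb_e$. If all $b_e=b$, then $\tau$ equals $b$ on a tree, $bn/(n-1)$ on a cycle and $bn/2$ on a complete graph.

**Remark 1.** Our algorithms know $L$, $\nu$, a common initial point $x(0)$ and a positive bound $s(0)\ge\|\nabla f(x(0))\|$. They also know the graph, whereas [7] uses only spectral and degree information about it.

## 3 Encoder–Decoder Scheme for Quantized Averaging

The agents only need averages. These become small near a solution, although the local gradients do not. We therefore transmit residues, an idea due to [14] and used for decentralized learning in [15]. The residues are added along spanning trees, as in [13, 16].

Let $d_{\mathcal G}$ be the diameter of $\mathcal G$, and put
$$T(B)=\min\{B/\tau+3n^2,\ B/b_{\min}+2d_{\mathcal G}\}.$$

**Lemma 1.** If agent $i$ holds $z_i\in\mathbb Z^d$, all agents can obtain $\sum_iz_i$ modulo $2^w$ in a fixed number of iterations that is at most $T(dw)$.

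**Proof.** See Appendix B.

Suppose agent $i$ holds $v_i\in\mathbb R^d$. For a range $R$ and a precision $\varepsilon\in(0,R]$, set
$$\Delta=2\varepsilon/\sqrt d,\qquad w=\lceil\log(3n\sqrt d\,R/\varepsilon)\rceil .$$

> **Encoder.** Agent $i$ enters $z_i=Q[v_i/\Delta]$ into the protocol of Lemma 1.
>
> **Decoder.** Each agent takes the representative $Z\in[-2^{w-1},2^{w-1})^d$ of the result and returns $\mathrm{Avg}(v_i;R,\varepsilon)=\Delta Z/n$.

All agents return the same vector. Let $\bar v=\frac1n\sum_iv_i$, and call the transmission *unsaturated* if $\|\bar v\|\le R$. In that case $\|\sum_iz_i\|_\infty\le nR/\Delta+n/2<2^{w-1}$, so $Z=\sum_iz_i$ and
$$\|\mathrm{Avg}(v_i;R,\varepsilon)-\bar v\|\le\varepsilon. \tag{1}$$

Put $w_0=\lceil\log(24n\sqrt m)\rceil$ and $T_0=T(mw_0)$. Note that $T(cmw_0)\le cT_0$ for $c\ge1$.

## 4 Distributed Newton-Type Algorithm with Finite Data Rates

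The agents keep a common *state* $(x,s)$, initially $(x(0),s(0))$, and output its first component. The state is *valid* if $\|\nabla f(x)\|\le s$. Both algorithms use the following routine.

> **Halving.**
> 1. Set $y=x$ and $g=\mathrm{Avg}(\nabla f_i(y);s,s/8)$.
> 2. While $\|g\|>3s/8$, set $y\leftarrow y-\dfrac{s\,g}{4L\|g\|}$ and then $g\leftarrow g+\mathrm{Avg}(\nabla f_i(y)-g;s,s/8)$.
> 3. Replace the state by $(y,s/2)$.

**Lemma 2.** Under Assumptions 1–4, a halving started from a valid state is never saturated and ends in a valid state. It takes at most $17\kappa T_0$ iterations and moves $x$ by at most $4s/\nu$.

**Proof.** See Appendix C.

Algorithm 1 tries to gain $\ell$ bits of accuracy from a single transmission of about $m\ell$ bits. Transmitting the new gradient to check the result would double this cost. Instead, each agent checks its own linearization error and reports a flag.

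> **Algorithm 1: Quantized Distributed Newton-Type Algorithm**
>
> **Initialization:** $\ell=1$. Repeat the following *stage*, with $\theta=2^{-\ell}$.
>
> **Descend:** Perform $m\ell$ halvings.
>
> **Model:** With $\rho_0=s/\nu$, agent $i$ forms the matrix $A_i$ with columns $(\nabla f_i(x+\rho_0e_c)-\nabla f_i(x))/\rho_0$. Compute $A=\mathrm{Avg}(A_i;\sqrt mL,\theta\nu/8)$.
>
> **Update:** Repeat the following *trial* until one is rejected or $\ell$ are accepted.
> 1. Compute $g=\mathrm{Avg}(\nabla f_i(x);s,\theta s/8)$. Let $\xi$ minimize $\|g+A\xi\|$ over $\|\xi\|\le s/\nu$.
> 2. Agent $i$ raises a flag if $E_i(\xi)=\nabla f_i(x+\xi)-\nabla f_i(x)-A_i\xi$ has norm above $\theta s/4$. Count the flags using Lemma 1 with $w=w_0$.
> 3. If there is no flag and $\|g+A\xi\|\le\theta s/2$, accept and replace the state by $(x+\xi,\theta s)$. Otherwise reject.
>
> **Adapt:** Double $\ell$ if no trial was rejected. Otherwise reset $\ell=1$.

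**Proposition 1** (nonsaturation). Under Assumptions 1–4, all states of Algorithm 1 are valid and no transmission is saturated. The iterates converge to some $x_\infty\in\mathbb X^\star$, and every state satisfies $\|x-x_\infty\|\le8s/\nu$.

**Theorem 1** (arbitrary data rate). Under Assumptions 1–4, for any rates $b_e\ge1$ and all $k$, Algorithm 1 satisfies
$$\Upsilon(k)\le\frac{2ns(0)^2}{\nu}\,4^{-k/(25\kappa T_0)}. \tag{2}$$

**Proof.** Both statements are proved in Appendix D.

**Theorem 2** (asymptotic factor). Suppose also that every $\nabla f_i$ is differentiable at $x_\infty$. Then
$$\mu_\infty\le2^{-\tau/m}.$$
If the $f_i$ have Hölder continuous Hessians near $x_\infty$, then $\Upsilon(k)\le2^{-2\tau k/m+O(\sqrt k)}$.

**Proof.** See Appendix E.

**Remark 2.** In [7], an agent sends the same message to all its neighbors. If each agent must broadcast the same $b$ bits, it can alternate between the upward and downward messages of a single tree. Lemma 1 then holds with $T(B)=2B/b+4d_{\mathcal G}$, and Theorems 1–3 hold with this $T$ and with $b/2$ in place of $\tau$. Thus the asymptotic factor is independent of $\kappa$ in that model too.

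## 5 Distributed Homogeneous-Model Algorithm with Finite Data Rates

Losses such as the squared hinge can fail to have a Hessian precisely at the solution. Moreover, when $\mathbb X^\star$ has positive dimension, sending all $m$ coordinates may be wasteful. This section handles both issues.

Call $x^\star\in\mathbb X^\star$ *regular* if
$$D(v)=\lim_{t\downarrow0}\nabla f(x^\star+tv)/t$$
exists for every $v$. The map $D$ need not be linear or injective. The *rank* of $x^\star$ is $r=\dim\mathcal R$, where $\mathcal R=\operatorname{span}D(\mathbb R^m)$.

If $\nabla^2f(x^\star)$ exists, then $x^\star$ is regular and $r$ is the rank of this Hessian. If $f$ is semialgebraic, or definable in an o-minimal structure, then every minimizer is regular, because bounded definable functions of one variable have one-sided limits [17, Ch. 3].

For a unit vector $v$ and $h>0$, define
$$\psi_i(x;v,h)=\frac{2\,(f_i(x+hv)-f_i(x))}{h}-\nabla f_i(x+hv)^Tv,\qquad \psi=\frac1n\sum_i\psi_i .$$
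By Euler's identity for homogeneous functions, $\psi$ is nearly linear in $x-x^\star$ even when $D$ is nonlinear. Locating a minimizer through this identity goes back to Jacobson and Oksman [18].

**Lemma 3.** Let $x^\star$ be regular, let $P$ be the orthogonal projection onto $\mathcal R$, and put
$$\omega(t)=\sup_{0<\|z\|\le t}\|\nabla f(x^\star+z)-D(z)\|/\|z\|.$$
Then $\omega(t)\to0$ as $t\downarrow0$, the map $D$ is $L$-Lipschitz, and $\|D(z)\|\le L\|Pz\|$. Moreover, for $\|y\|\le h$,
$$|\psi(x^\star+y;v,h)-D(v)^Ty|\le9\,\omega(2h)\,h+2L\|y\|^2/h. \tag{3}$$

**Proof.** See Appendix F.

The agents know neither $r$ nor suitable directions, so they search for them. Fix a countable dense set of unit vectors. A *mode* consists of a level $\ell\in\{1,2,\dots\}$ and vectors $v_1,\dots,v_d$ from this set, with $0\le d\le m$. List all modes so that the $j$-th has level at most $j$.

Steps are checked in batches, using the classical fingerprint modulo a random prime [19].

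> **Stage with a given mode and batch length $N$.** Put $\eta=2^{-\ell-\sqrt\ell}$.
>
> **Descend:** Perform $m\ell N$ halvings.
>
> **Model:** With $h_0=s/(\nu\eta)$, let $A$ have the rows $\mathrm{Avg}(\nabla f_i(x+h_0v_c)/h_0;\,2L,\,\eta L)^T$ for $c=1,\dots,d$.
>
> **Update:** Run *batches* as follows, each starting from the current state $(x^0,s^0)$.
> 1. For $t=0,\dots,N-1$, put $\rho=s^t/\nu$ and compute
> $$g=\mathrm{Avg}\big((\psi_i(x^t;v_c,\rho/\eta))_{c\le d};\ 500\sqrt mL\rho,\ \sqrt m\,\eta L\rho\big).$$
> Let $\xi$ minimize $\|g+A\xi\|$ over $\|\xi\|\le16\rho$. If $d=0$, send nothing and take $\xi=0$. Set $x^{t+1}=x^t+\xi$ and $s^{t+1}=2^{-\ell}s^t$.
> 2. Put $M=2^N\lceil(2n+1)(\ell N+\log(68n\kappa\sqrt m))\rceil$. Agent 1 draws a uniformly random prime $\pi\le M^2$. Using Lemma 1 with $w=\lceil\log(nM^2)\rceil$, the agents share $\pi$ and add their residues to find
> $$Z=\textstyle\sum_iQ[2\sqrt m\,\nabla f_i(x^N)/s^N]\quad\text{modulo }\pi .$$
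> 3. If every coordinate of $Z$ is congruent to an integer in $[-n,n]$, accept and replace the state by $(x^N,s^N)$.
> 4. Otherwise reject. For $t=0,\dots,N-2$ in turn, test whether $\|\mathrm{Avg}(\nabla f_i(x^{t+1});17\kappa s^t,s^{t+1}/4)\|\le3s^{t+1}/4$. On success move the state to $(x^{t+1},s^{t+1})$, and stop at the first failure. Then end the stage.

The *price* of a mode is the duration of an accepted batch divided by $\ell N$. The agents can compute it in advance.

> **Algorithm 2: Quantized Distributed Homogeneous-Model Algorithm**
>
> **Initialization:** Choose $\delta\in(0,1)$.
>
> **For epoch $j=1,2,\dots$:** Put $N=j+1+\lceil\log(1/\delta)\rceil$. Run one stage for each of the first $j$ modes, in order of increasing price. End the epoch early as soon as a stage has accepted $j^3$ batches.

**Proposition 2** (validity). Under Assumptions 1–4, all states of Algorithm 2 are valid with probability at least $1-\delta$. On this event, the iterates converge to some $x_\infty\in\mathbb X^\star$, and (2) holds with 25 replaced by another absolute constant.

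**Proof.** See Appendix G.

**Theorem 3** (rank-dependent factor). On the event of Proposition 2, if $x_\infty$ is regular with rank $r$, then
$$\mu_\infty\le2^{-\tau/r},$$
where the right side is read as $0$ if $r=0$.

**Proof.** See Appendix H.

**Remark 3.** These two proofs use the Lipschitz continuity of $\nabla f$ only. The local costs may be arbitrary differentiable functions. Algorithm 2 is meant to establish attainability, and its search over modes can make the transient long.

## 6 Optimality and Examples

A lower bound cannot hold for every single problem, since an algorithm may have one answer built in. We therefore perturb the problem.

Fix publicly known $f_1,\dots,f_n$ and a matrix $W\in\mathbb R^{m\times r}$ with $r\ge1$ orthonormal columns. Agent $i$ privately holds $a_i\in\mathbb R^r$ and has the cost
$$f_i^a(x)=f_i(x)-a_i^TW^Tx .$$
Let $f^a$ be the average cost, and define $\Upsilon$ using $\inf f^a$.

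**Theorem 4** (converse). Under Assumptions 1 and 2, every algorithm satisfies $\mu_\infty\ge2^{-\tau/r}$ with probability one, for Lebesgue-almost every $a\in\mathbb R^{nr}$.

Fix $\nu$, $x(0)$ and $s(0)$. Call $a$ *admissible* if $f^a$ satisfies Assumptions 3 and 4 and $\|\nabla f^a(x(0))\|\le s(0)$.

**Corollary 1** (exact factor). Let Assumptions 1 and 2 hold.

(i) If $W=I_m$, Algorithm 1 has $\mu_\infty=2^{-\tau/m}$ for almost every admissible $a$.

(ii) Let $f(x)=\phi(W^Tx)$, with $\nabla\phi$ directionally differentiable. For almost every admissible $a$, Algorithm 2 has $\mu_\infty=2^{-\tau/r}$ with probability at least $1-\delta$.

In neither case does any algorithm have a smaller factor on a set of $a$ of positive measure.

**Proof.** Both statements are proved in Appendix I.

**Remark 4.** For suitable $\nu$ and $s(0)$, the admissible set in (ii) has positive measure whenever $\phi$ is strongly convex. Hence Theorem 3 is sharp for every $r\ge1$.

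The admissible set in (i) also has positive measure for many nonconvex costs. Let $f$ satisfy Assumption 4, have a unique minimizer $x^\star$, and be $\lambda$-strongly convex on the ball of radius $\rho$ around $x^\star$. Take $\|\frac1n\sum_ia_i\|\le\nu\rho/2$. By (A1) below, $f^a$ is coercive and $\|\nabla f^a(x)\|\ge\nu\|x-x^\star\|/2$ outside the ball. So $f^a$ has a minimizer $x_a$ in the ball, and $\|\nabla f^a(x)\|\ge c\|x-x_a\|$ everywhere, with $c=\min\{\lambda,\nu/4\}$. Thus $f^a$ is P–Ł with constant $c^2/L$.

The following examples are consequences of the theorems, not simulations.

**Example 1.** The first example of [7] has $m=1$, analytic local costs and, up to a constant, the global cost $(x^2+3\sin^2x)/100$. It is run there with $\mu=0.999$. With one bit per link, Theorem 2 gives $\mu_\infty\le2^{-\tau}\le1/2$ on every connected graph.

**Example 2.** Let $f_i(x)=\frac12\max\{c_i^Tx-\beta_i,0\}^2$, where the system $c_i^Tx\le\beta_i$ is feasible. Hoffman's error bound and convexity give the P–Ł condition, but $f$ generally has no Hessian on the boundary of $\mathbb X^\star$. Since $f$ is semialgebraic and $\nabla f$ lies in the span of the $c_i$, Theorem 3 gives $\mu_\infty\le2^{-\tau/n}$, however large $m$ is.

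## 7 Conclusions

For almost every smooth P–Ł problem, the best asymptotic factor over a finite-rate network is $2^{-\tau/m}$, and the condition number affects only the transient. At regular minimizers, the dimension can be replaced by the rank, with no Hessian required. At minimizers that are not regular we prove only the bound (2), which we do not claim to be optimal. We leave open whether a deterministic algorithm can achieve Theorem 3.

## Appendix A: Useful Lemmas

We use the following published results.

**(A1)** [20] If $f$ is smooth and satisfies Assumptions 3 and 4, then $f(x)-f^\star\ge\frac\nu2\operatorname{dist}(x,\mathbb X^\star)^2$. Consequently $\operatorname{dist}(x,\mathbb X^\star)\le\|\nabla f(x)\|/\nu$.

**(A2)** (Tutte and Nash-Williams [21]) A multigraph has $q$ edge-disjoint spanning trees if every vertex partition $\mathcal P$ is crossed by at least $q(|\mathcal P|-1)$ edges.

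**(A3)** (Shearer [22]) Let $Y_1,\dots,Y_p$ be subcollections of a finite collection $Y$ of discrete random variables, with each variable belonging to two of them. Then $\sum_jH(Y_j)\ge2H(Y)$. The same holds for conditional entropies.

Throughout, $u=\log(s(0)/s)$, and $u(k)$ is its value after iteration $k$. The agents hold the same state, so validity and Assumption 4 give
$$\Upsilon(k)\le\frac{ns(0)^2}{2\nu}\,4^{-u(k)}. \tag{4}$$

## Appendix B: Proof of Lemma 1

Consider a rooted spanning tree of height $h$ whose edges carry a block of $b$ bits per time slot in each direction. Each agent holds a $B$-bit word, divided into the same fields, with low-order bits first. We add the words fieldwise and discard overflow.

Block $t$ of a sum depends only on the first $t$ blocks of the summands. Hence an agent at depth $y$ can send block $t$ of its subtree sum to its parent in slot $t+h-y$. The root sends each finished block down the tree, using the opposite directions of the edges. All agents finish within $\lceil B/b\rceil+2h-1$ slots. A breadth-first tree with $B=dw$ gives the second bound in $T$.

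For the first bound, let $\mathcal P$ attain $\tau$, and put $p=|\mathcal P|-1$ and $q=p\tau\in\mathbb N$. Replace each edge $e$ by $pb_e$ parallel copies. By (A2), this multigraph has $q$ edge-disjoint spanning trees. A slot of $p$ iterations gives each tree one bit per edge and direction.

Cut the word into $q$ consecutive segments of length at most $\lceil B/q\rceil$, one for each tree. The fields of a segment are the pieces of coordinates that it contains. Pad its last field with $\lceil\log n\rceil$ high-order zeros, so that this field is summed exactly. Every other field ends at the top bit of a coordinate, so its overflow vanishes modulo $2^w$. The field sums therefore determine the result.

At most $\lceil B/q\rceil+\lceil\log n\rceil+2n-3\le B/q+3n$ slots are used. This is at most $B/\tau+3n^2$ iterations. ∎

## Appendix C: Proof of Lemma 2

The first transmission is unsaturated by validity. Suppose $\|g-\nabla f(y)\|\le s/8$. A move changes $\nabla f(y)$ by at most $s/4$, so the next transmission is unsaturated and (1) restores this bound.

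When a move is made, $\nabla f(y)^Tg/\|g\|\ge\|g\|-s/8>s/4$. So $f$ decreases by at least
$$\frac{s}{4L}\cdot\frac s4-\frac L2\Big(\frac s{4L}\Big)^2=\frac{s^2}{32L}.$$
Initially $f-f^\star\le s^2/(2\nu)$. Hence there are at most $16\kappa$ moves, of total length at most $4s/\nu$. There are at most $17\kappa$ transmissions, each of word length $w_0$. On exit, $\|\nabla f(y)\|\le3s/8+s/8=s/2$. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 1

Each $A_i$ has Frobenius norm at most $\sqrt mL$, so the model transmission is unsaturated. From a valid state, the gradient transmission is also unsaturated. By (1), for all $\|\xi\|\le s/\nu$,
$$\|\nabla f(x+\xi)-(g+A\xi)\|\le\theta s/4+\max_i\|E_i(\xi)\|. \tag{5}$$
An accepted trial therefore has $\|\nabla f(x+\xi)\|\le\theta s$. With Lemma 2, induction shows that all states are valid.

Each change of state moves $x$ by at most $4s/\nu$ and at least halves $s$. Every stage is finite and contains a halving. Hence $s\to0$, and $x$ converges to a point $x_\infty$ with $\|x-x_\infty\|\le8s/\nu$. This point is stationary, so it lies in $\mathbb X^\star$. This proves Proposition 1.

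The model has $m^2$ entries, of word length at most $\ell+3w_0+\lceil\log\kappa\rceil\le5\kappa\ell w_0$. It takes at most $5\kappa m\ell T_0$ iterations. A trial takes at most
$$T(m(\ell+w_0))+T_0\le3\ell T_0 \tag{6}$$
iterations, and it raises $u$ by $\ell$ if accepted.

Charge the model of each stage, and its rejected or unfinished trial if there is one, to the $m\ell$ halvings that opened the stage. Each completed halving then costs at most $25\kappa T_0$ iterations and raises $u$ by one. Allowing for one unfinished halving gives $k\le25\kappa T_0(u(k)+1)$. Now (4) yields (2). ∎

## Appendix E: Proof of Theorem 2

Let $H_i$ be the derivative of $\nabla f_i$ at $x_\infty$, and put
$$\bar\omega(t)=\max_i\sup_{0<\|z\|\le t}\frac{\|\nabla f_i(x_\infty+z)-\nabla f_i(x_\infty)-H_iz\|}{\|z\|}.$$
Then $\bar\omega(t)\to0$ as $t\downarrow0$.

*Step 1: a stage of level $\ell$ has no rejection if*
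$$136\sqrt m\,\bar\omega(9\rho_0)\le2^{-\ell}\nu. \tag{7}$$

Write $\bar\omega=\bar\omega(9\rho_0)$. By Proposition 1, the two points defining a column of $A_i$ lie within $8\rho_0$ and $9\rho_0$ of $x_\infty$. Hence $\|A_i-H_i\|\le17\sqrt m\,\bar\omega$. In any trial of the stage, and for all $\|\xi\|\le s/\nu$, it follows that
$$\|E_i(\xi)\|\le(17+17\sqrt m)\,\bar\omega\,s/\nu\le\theta s/4 .$$
So no flag is raised. By (A1), some $\xi^\star$ with $\|\xi^\star\|\le s/\nu$ has $\nabla f(x+\xi^\star)=0$. Then (5) gives $\|g+A\xi^\star\|\le\theta s/2$, so the trial is accepted.

*Step 2: counting iterations.* Let $\ell_j$ be the level of stage $j$, and let iteration $k$ belong to stage $J$. By the left side of (6), a trial takes at most $m\ell/\tau+O(1)$ iterations, and a stage has at most $\ell$ trials. The halvings, the model and a rejected or unfinished trial take $O(\ell)$ iterations. Therefore
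$$k\le\frac m\tau u(k)+C\sum_{j\le J}\ell_j, \tag{8}$$
with $C$ independent of $k$.

Fix $\Lambda\ge1$. Since $\rho_0\to0$, Step 1 shows that only finitely many rejections occur at levels at most $\Lambda$. Split the stages $1,\dots,J$ into runs, starting a new run at each reset. The levels of a run with last level $\ell$ sum to less than $2\ell$.

If $\ell>\Lambda$, the next-to-last stage of that run raised $u$ by at least $\ell^2/4$, and $2\ell\le(8/\Lambda)\ell^2/4$. The number of runs with $\ell\le\Lambda$ is bounded independently of $J$. Hence
$$\sum_{j\le J}\ell_j\le8u(k)/\Lambda+O_\Lambda(1).$$
Since $\Lambda$ is arbitrary, (8) gives $\liminf u(k)/k\ge\tau/m$. The first claim follows from (4).

*Step 3: Hölder Hessians.* Now $\bar\omega(t)=O(t^\alpha)$ for some $\alpha>0$. When a model is formed, $\ell\le2\sqrt u$ and $\rho_0=2^{-u}s(0)/\nu$. Thus (7) holds for all large $u$, and the levels eventually double forever. Then $\sum_{j\le J}\ell_j\le2\ell_J+O(1)\le4\sqrt{u(k)}+O(1)$. By (8), $u(k)\ge\tau k/m-O(\sqrt k)$. ∎

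## Appendix F: Proof of Lemma 3

The maps $v\mapsto\nabla f(x^\star+tv)/t$ are $L$-Lipschitz and converge pointwise, hence uniformly on bounded sets. So $\omega(t)\to0$, and $D$ is $L$-Lipschitz and positively homogeneous.

These maps are the gradients of the functions $(f(x^\star+tv)-f^\star)/t^2$, which vanish at $v=0$. Hence $D$ is also a gradient. Since $D$ takes values in $\mathcal R$, its potential is invariant under translations in $\mathcal R^\perp$. Therefore $D(z)=D(Pz)$, and $\|D(z)\|\le L\|Pz\|$.

Put $z=y+hv$ and $\omega=\omega(2h)$. Integrating $\nabla f$ from $x^\star$ to $x^\star+z$ gives $|2(f(x^\star+z)-f^\star)-D(z)^Tz|\le\omega\|z\|^2$. Hence
$$|2(f(x^\star+z)-f^\star)-\nabla f(x^\star+z)^Tz|\le2\omega\|z\|^2\le8\omega h^2 .$$
Since $hv=z-y$ and $0\le2(f(x^\star+y)-f^\star)\le L\|y\|^2$, we obtain
$$|h\,\psi(x^\star+y;v,h)-\nabla f(x^\star+z)^Ty|\le8\omega h^2+L\|y\|^2 .$$
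Finally, $\|\nabla f(x^\star+z)-hD(v)\|\le L\|y\|+\omega h$. Combining the last two bounds with $\|y\|\le h$ proves (3). ∎

## Appendix G: Proof of Proposition 2

*The fingerprint.* Each coordinate of the integer vector $Z$ is within $n/2$ of the corresponding coordinate of $2n\sqrt m\,\nabla f(x^N)/s^N$. Therefore
$$\|\nabla f(x^N)\|\le\frac{s^N}{4\sqrt m}\ \Longrightarrow\ \|Z\|_\infty\le n\ \Longrightarrow\ \|\nabla f(x^N)\|\le s^N. \tag{9}$$

Suppose a batch starts from a valid state and $(x^N,s^N)$ is not valid. By (9), some coordinate has $|Z_c|>n$. Since $\|x^N-x^0\|\le32s^0/\nu$, we have $\|\nabla f(x^N)\|\le33\kappa s^0$, and so $|Z_c|+n\le68n\kappa\sqrt m\,2^{\ell N}$.

Acceptance requires $\pi$ to divide the nonzero integer $\prod_{|t|\le n}(Z_c-t)$, which has at most $2^{-N}M$ prime factors. There are at least $M$ primes up to $M^2$. So the batch is accepted with conditional probability at most $2^{-N}$.

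*Validity.* In step 4, a valid $(x^t,s^t)$ gives $\|\nabla f(x^{t+1})\|\le17\kappa s^t$. By (1), a passed test preserves validity. Halvings also preserve it. A rejection ends the stage, so the first invalid state can only come from the first invalid batch of some stage. Epoch $j$ has at most $j$ stages. The probability of ever reaching an invalid state is thus at most $\sum_jj2^{-j-1}\delta=\delta$.

*Convergence.* Each halving, and each individual step that is kept, moves $x$ by at most $16s/\nu$ and at least halves $s$. As in Appendix D, $x\to x_\infty\in\mathbb X^\star$, and every state satisfies
$$\|x-x_\infty\|\le32s/\nu. \tag{10}$$

With absolute implied constants, the word lengths are $O(\ell+w_0)$ in the model and in step 1. They are $O(N+\log\ell+w_0+\kappa)$ in step 2 and $O(\ell+w_0+\kappa)$ in step 4. So a model takes $O(m\ell T_0)$ iterations and a batch takes $O(\kappa\ell NT_0)$.

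An accepted batch raises $u$ by $\ell N$. Charge the model and any rejected or unfinished batch to the $m\ell N$ opening halvings. This gives $k=O(\kappa T_0(u(k)+1))$, and (4) completes the proof. ∎

## Appendix H: Proof of Theorem 3

Apply Lemma 3 at $x_\infty$. Since $D$ is continuous and positively homogeneous, the dense set contains $v_1,\dots,v_r$ such that the $D(v_c)$ form a basis of $\mathcal R$. Let $G$ have the rows $D(v_c)^T$. There is $\sigma>0$ with $\|Gz\|\ge\sigma\|Pz\|$ for all $z$. If $r=0$, then $G$ is empty and $P=0$.

Fix any level $\ell$ large enough that $\eta\le1/15$ and
$$(1892\sqrt m\,L/\sigma+30)\,\kappa\,2^{-\sqrt\ell}\le1/(4\sqrt m). \tag{11}$$
Call the mode $(\ell;v_1,\dots,v_r)$ *good*.

*Step 1: a stage with the good mode has no rejection if $\omega(2h_0)\le\eta^2L$.*

By (1) and (10), each row of $A-G$ has norm at most $\eta L+32\eta L+\omega(h_0)$. Hence $\|A-G\|\le34\sqrt m\,\eta L$.

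Suppose a batch is rejected, and let $(x^t,s^t)$ be the state at the end of the stage. Either the test of $x^{t+1}$ in step 4 failed, or $t=N-1$. By (1) in the first case and (9) in the second,
$$\|\nabla f(x^{t+1})\|>s^{t+1}/(4\sqrt m). \tag{12}$$

Put $\rho=s^t/\nu$ and $y=x^t-x_\infty$. The next stage opens with at least two halvings. By Lemma 2 and (10),
$$\|y\|\le4\rho+2\rho+32\rho/4=14\rho .$$
Apply (3) with $h=\rho/\eta\le h_0$. This gives
$$|\psi(x^t;v_c,h)-D(v_c)^Ty|\le(9+392)\,\eta L\rho .$$
In particular $|\psi|\le415L\rho$, so the transmission at $x^t$ was unsaturated, and $\|g-Gy\|\le402\sqrt m\,\eta L\rho$. For all $\|\xi\|\le16\rho$ we then have
$$\|g+A\xi-G(y+\xi)\|\le946\sqrt m\,\eta L\rho .$$
The choice $\xi=-y$ is feasible, so the minimizing $\xi$ satisfies $\|G(y+\xi)\|\le1892\sqrt m\,\eta L\rho$. Since $\|y+\xi\|\le30\rho\le2h_0$, Lemma 3 gives
$$\|\nabla f(x^{t+1})\|\le L\|P(y+\xi)\|+30\rho\,\omega(2h_0)\le(1892\sqrt m\,L/\sigma+30)\,\eta L\rho .$$
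Now $\eta L\rho=\kappa2^{-\sqrt\ell}s^{t+1}$. By (11), this contradicts (12).

*Step 2: counting iterations.* The word length in step 1 of a batch is at most $\ell+\sqrt\ell+w_0+7$, and the fingerprint takes $O(N+\log\ell)$ iterations. By Lemma 1, the good mode has price at most $r/\tau+C/\sqrt\ell$, with $C$ independent of $\ell$ and $N$.

Since $s\to0$, there is $j_0$ such that in every epoch $j\ge j_0$ the good mode is among those considered and cannot be rejected. Every stage run in such an epoch therefore has price at most $r/\tau+C/\sqrt\ell$. The epoch ends with $j^3$ accepted batches, which raise $u$ by at least $j^4$.

Epoch $j$ has at most $j$ stages, with levels at most $j$ and with $N=O(j)$. Its halvings, models, and rejected or unfinished batches take $O(j^3)$ iterations in total. For an iteration $k$ in epoch $J$, we obtain
$$k\le\Big(\frac r\tau+\frac C{\sqrt\ell}\Big)u(k)+O(J^4),\qquad u(k)\ge\sum_{j_0\le j<J}j^4 .$$
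Thus $\limsup k/u(k)\le r/\tau+C/\sqrt\ell$. Let $\ell\to\infty$ and apply (4). ∎

## Appendix I: Proofs of Theorem 4 and Corollary 1

We need an auxiliary bound on computing sums. It is a partition version of the cut-set argument in [16].

**Lemma 4.** Let the agents hold independent uniform $X_i\in\mathbb Z_q^r$, and put $B=r\log q$. Suppose that after $k$ iterations of a deterministic protocol, all agents output $\sum_iX_i$ with probability at least $1-\epsilon$. Then $\tau k\ge(1-3\epsilon)B-3$.

**Proof.** Let $\mathcal P$ attain $\tau$ and have $p$ parts. By averaging, we can fix all inputs but one in each part without lowering the success probability. Call the remaining inputs $X=(X_1,\dots,X_p)$ and their sum $S$.

Let $Y$ be the collection of messages between different parts, and let $Y_j$ consist of those entering or leaving part $j$. Put $F=1+\epsilon B$.

The outputs in part $j$ are functions of $(X_j,Y_j)$, so Fano's inequality gives $H(S\mid X_j,Y_j)\le F$. The outputs outside part $j$ are functions of $Y_j$ and the other inputs $X_{-j}$, so likewise $H(X_j\mid X_{-j},Y_j)\le F$.

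The inputs $(X_j,X_{-j})$ that produce a given $Y_j$ form a product set, by the rectangle property of two-party protocols [19]. Hence $X_j$ and $X_{-j}$ are independent given $Y_j$, and $H(X_j\mid Y_j)\le F$. It follows that
$$H(Y\mid S)\ge H(X\mid S)-H(X\mid Y)\ge(p-1)B-pF .$$
Since $H(X_j)=H(S)=B$, we also have
$$H(Y_j\mid X_j)\ge H(Y_j,X_j,S)-F-B\ge H(Y_j\mid S)-F .$$

Given $X_j$, the collection $Y_j$ is determined by the bits entering part $j$. Summing over $j$ and using (A3),
$$2k\,b(\mathcal P)\ge\sum_jH(Y_j\mid X_j)\ge2H(Y\mid S)-pF\ge2(p-1)B-3pF .$$
Divide by $2(p-1)$ and use $p\le2(p-1)$. ∎

**Proof of Theorem 4.** By Fubini's theorem it suffices to fix the seeds and consider a deterministic algorithm.

Agent $i$ can compute $\hat S_i(k)=nW^T\nabla f(x_i(k))$, and
$$\hat S_i(k)-\sum_ja_j=nW^T\nabla f^a(x_i(k)).$$
Smoothness gives $\|\nabla f^a(x_i(k))\|\le(\sqrt{2L}+L)\sqrt{\Upsilon(k)}$.

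Suppose $\mu_\infty<2^{-\tau/r}$ on a set of positive measure. Then there are $\gamma>\tau/r$, an index $k_0$ and a set $E$ of positive measure on which
$$\Big\|\hat S_i(k)-\sum_ja_j\Big\|_\infty\le2^{-\gamma k}\qquad\text{for all $i$ and all }k\ge k_0 .$$
Fix $\epsilon\in(0,1/3)$. By the Lebesgue density theorem, $E$ fills at least a fraction $1-\epsilon$ of some cube $a^\circ+[0,\lambda)^{nr}$.

For large $k$, put $q=\lfloor\lambda2^{\gamma k}/3\rfloor$. Write a uniform point of this cube as
$$a_i=a_i^\circ+(\lambda/q)(X_i+U_i),$$
where the $X_i\in\{0,\dots,q-1\}^r$ and $U_i\in[0,1)^r$ are independent and uniform. Fix a value of $U$ for which $a\in E$ with probability at least $1-\epsilon$.

On $E$, the error of $\hat S_i(k)$ is at most $\lambda/(3q)$, so every agent recovers $\sum_iX_i$ by rounding. Lemma 4 gives $\tau k\ge(1-3\epsilon)r\log q-3$. Letting $k\to\infty$ and then $\epsilon\to0$ gives $\tau\ge r\gamma$, a contradiction. ∎

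**Proof of Corollary 1.** The lower bounds are Theorem 4.

For (i), let $\mathcal N$ be the set of points where some $\nabla f_i$ is not differentiable. It is null by Rademacher's theorem, and so is its Lipschitz image $\nabla f(\mathcal N)\subset\mathbb R^m$. The limit point satisfies $\nabla f(x_\infty)=\frac1n\sum_ia_i$. Hence $x_\infty\notin\mathcal N$ for almost every admissible $a$, and Theorem 2 applies.

For (ii), $\nabla f^a$ is directionally differentiable and takes values in the range of $W$. Every minimizer is therefore regular with rank at most $r$, and Theorem 3 applies. ∎
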